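\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\let\labelindent\relax
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Range}{Range}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\title{Bundle EXTRA: Exact Step-Size Range\\ and Tight Last-Iterate Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bundle EXTRA is a decentralized primal-dual method in which each agent replaces the linearization of its objective by a convex lower model. Liu, Zheng, Li, Xu and Wu proved that its squared KKT residuals are summable for step-sizes $\alpha\le\lambda/L$, where $\lambda$ is the least eigenvalue of the mixing matrix and $L$ is the smoothness constant. This gives the rate $o(1/k)$ for the best iterate. We enlarge the step-size range and improve the rate, with the same algorithm and no further assumption. The iterates converge for every choice of models when $\alpha<(1+3\lambda)/(2L)$, and this threshold is exact on every network. On the whole range, the last iterate has squared KKT residual $o(1/k^2)$ and objective error $o(1/k)$, and the squared consensus errors remain summable after multiplication by $k^2$. Examples show that these exponents are tight. We also show that a sliding window of cutting planes, however long, can cycle once $\alpha\ge 8/L$.
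\end{abstract}

\section{Introduction}

In decentralized optimization, agents minimize the sum of their private objectives by exchanging messages along the edges of a graph. EXTRA \cite{extra} is a standard method for this task because it reaches an exact solution with a constant step-size $\alpha$. For convex $L$-smooth objectives, its original analysis requires $\alpha<2\lambda/L$, where $\lambda$ is the least eigenvalue of the mixing matrix $\tW$, and bounds the best squared residual by $o(1/k)$.

Both parts of that result have since been improved. The step-size condition was relaxed to the optimal one, $\alpha<(1+3\lambda)/(2L)$, in \cite{zli,yli}. Pu, Tam and Timms \cite{pu} proved a last-iterate $o(1/k)$ bound on the squared residuals of the proximal version of EXTRA, and obtained $o(1/k^2)$ for $\alpha<2\lambda/L$ by adding momentum. These analyses concern iterations built from one fixed gradient or proximal-gradient map.

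A separate line of work replaces the linearization of the objective by a \emph{bundle model}, such as a maximum of past cutting planes \cite{wang,zheng,zhu}. Liu, Zheng, Li, Xu and Wu \cite{source} did this for EXTRA. Their main theorem, which is the closest result to ours, shows that the squared KKT residuals of bundle EXTRA are summable if $\alpha\le\lambda/L$. This guarantee is weaker than those for EXTRA, although in their experiments the bundle method is faster and tolerates larger steps. The theory of EXTRA does not transfer directly, because the model is nonsmooth and may change arbitrarily between iterations. In particular, there is no single nonexpansive map whose residual must decrease.

We close this gap and obtain rates beyond the cited ones for EXTRA itself. Our contributions are the following.
\begin{enumerate}
\item For all bundle models, the iterates converge if $\alpha<(1+3\lambda)/(2L)$. This range is always more than twice as long as that of \cite{source}, does not shrink to zero with $\lambda$, and cannot be enlarged. On the old range our bound reduces to that of \cite{source}.
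\item On the whole new range, the squared KKT residual of the last iterate is $o(1/k^2)$, without momentum, and its objective error is $o(1/k)$. The squared consensus errors are summable with weights $k^2$, so the best one is $o(1/k^3)$. The three exponents are tight. So is the dependence on the spectral gap in the weighted sums.
\item For every window length, the cutting-plane model tested in \cite{source} can cycle if $\alpha\ge8/L$. Thus its worst-case step-size range on smooth convex problems stays bounded as the memory grows.
\end{enumerate}

Section~\ref{sec:setup} recalls the problem and the method. Section~\ref{sec:conv} states the convergence theorem, Section~\ref{sec:tight} examines its tightness, and Section~\ref{sec:concl} lists what remains open. The theorems are proved in the appendices.

\textbf{Notations and definitions.}
Matrices carry the Frobenius inner product and norm. For symmetric $A$, we write $\|\bx\|_A^2=\ip{\bx}{A\bx}$, even when $A$ is indefinite, and $A^\dagger$ for the pseudoinverse. The relation $\bq\in\Range(A)$ is meant column by column. The all-one vector is $\one$, and $(t)_+=\max\{t,0\}$. For any sequence, $\Delta y_k=y_k-y_{k-1}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letter $C$ denotes an \emph{absolute} constant, whose value may change between occurrences.

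\section{Consensus Optimization and Bundle EXTRA}\label{sec:setup}

\subsection{Consensus optimization}

The $n\ge2$ agents of a connected undirected graph seek to
\begin{equation}\label{eq:prob}
\underset{x_1,\dots,x_n\in\R^d}{\text{minimize}}\quad f(\bx)=\sum_{i=1}^n f_i(x_i)\qquad\text{subject to}\quad x_1=\dots=x_n .
\end{equation}
Here $\bx\in\R^{n\times d}$ has rows $x_i^T$. Put $F(x)=\sum_i f_i(x)$.

\begin{assump}\label{as:f}
Each $f_i$ is convex and $L$-smooth, with $L>0$, and $F$ attains its minimum $F^\star$.
\end{assump}

\begin{assump}\label{as:W}
The mixing matrix $\tW$ is symmetric, and $\tilde w_{ij}=0$ for distinct non-adjacent agents $i,j$. Moreover, $-\frac13I\prec\tW\preceq I$, and the null space of $K:=I-\tW$ is spanned by $\one$.
\end{assump}

The analysis in \cite{source} makes the stronger requirement $\tW\succ0$. We denote by $\lambda$ the least eigenvalue of $\tW$ and by $\sigma$ the least positive eigenvalue of $K$, that is, the spectral gap.

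\subsection{Bundle EXTRA}

Given $\alpha>0$, the method of \cite{source} iterates
\begin{align}
\bx^{k+1}&=\arg\min_{\bx}\ \sum_{i=1}^n\tilde f_i^k(x_i)+\ip{\bq^k}{\bx}+\frac1{2\alpha}\|\bx-\tW\bx^k\|^2,\label{eq:x}\\
\bq^{k+1}&=\bq^k+\frac1\alpha K\bx^{k+1}.\label{eq:q}
\end{align}
Its standard initialization is $\bq^0=K\bx^0/\alpha$.

\begin{assump}\label{as:model}
Each model $\tilde f_i^k$ is convex and satisfies
\[
f_i(x_i^k)+\ip{\nabla f_i(x_i^k)}{x-x_i^k}\le\tilde f_i^k(x)\le f_i(x)\qquad\text{for all }x\in\R^d.
\]
\end{assump}

This is the model class of \cite{source}. It contains the Polyak and two-cut models, and the sliding-window model
\begin{equation}\label{eq:window}
\tilde f_i^k(x)=\max_{(k-m)_+\le t\le k}\big\{f_i(x_i^t)+\ip{\nabla f_i(x_i^t)}{x-x_i^t}\big\}.
\end{equation}
Taking $m=0$ and the standard initialization gives EXTRA with $W=2\tW-I$.

\section{Convergence Analysis}\label{sec:conv}

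Let $\bx^\star$ solve \eqref{eq:prob}. The multiplier $\bq^\star=-\nabla f(\bx^\star)$ lies in $\Range(K)$ and is the same for all solutions. With $\bar x^k=\frac1n\sum_ix_i^k$, we measure the error by
\begin{align*}
\cC_k&=\|\bx^k\|_K^2, & \cR_k&=\cC_k+\alpha^2\|\nabla f(\bx^k)+\bq^k\|^2,\\
\cD_k&=\frac\alpha L\|\nabla f(\bx^k)+\bq^\star\|^2, & \cF_k&=\alpha\big(F(\bar x^k)-F^\star\big).
\end{align*}
The consensus error $\cC_k$ and the gradient error $\cD_k$ are the two quantities studied in \cite{source}. The quantity $\cR_k$ is the squared KKT residual of the pair $(\bx^k,\bq^k)$; unlike $\cD_k$, it can be evaluated without knowing a solution. The initial distance enters through
\[
\Gamma=\|\bx^0-\bx^\star\|^2+\alpha^2\|\bq^0-\bq^\star\|_{K^\dagger}^2,\qquad
\tilde\Gamma=\|\bx^0-\bx^\star\|_{\tW}^2+\alpha^2\|\bq^0-\bq^\star\|_{K^\dagger}^2\le\Gamma .
\]
In this notation, \cite[Theorem 1]{source} says that $\sum_{k\ge1}(\cC_k+\cD_k)\le\tilde\Gamma$ if $\alpha\le\lambda/L$.

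\begin{thm}\label{thm:main}
Let Assumptions \ref{as:f}--\ref{as:model} hold, and run \eqref{eq:x}--\eqref{eq:q} from any $\bx^0$ and any $\bq^0\in\Range(K)$ with
\begin{equation}\label{eq:step}
0<\alpha<\frac{1+3\lambda}{2L}.
\end{equation}
Put $\delta=\frac{1+3\lambda}4-\frac{\alpha L}2>0$.
\begin{enumerate}[label=(\alph*)]
\item The sequence $\bx^k$ converges to a solution of \eqref{eq:prob}, $\bq^k\to\bq^\star$, and
\[
\sum_{k=1}^\infty(\cC_k+\cD_k)\le\tilde\Gamma+\frac{(\alpha L-\lambda)_+}{\delta}\,\Gamma .
\]
\item The residuals are summable with growing weights:
\[
\sum_{k=1}^\infty k\,\cR_k\le\frac{C\,\Gamma}{\delta^3\sigma},\qquad
\sum_{k=1}^\infty k^2\,\cC_k\le\frac{C\,\Gamma}{\delta^4\sigma^2}.
\]
\item For every $k\ge1$,
\[
\cR_k\le C\,\Gamma\min\Big\{\frac1{\delta^2k},\ \frac1{\delta^4\sigma k^2}\Big\},\qquad
\cD_k+\cF_k\le\frac{C\,\Gamma}{\delta^2\sigma k}.
\]
Moreover, $\cD_k+\cF_k=o(1/k)$, $\cR_k=o(1/k^2)$ and $\min_{t\le k}\cC_t=o(1/k^3)$.
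\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (a) contains the theorem of \cite{source}, since the extra term vanishes for $\alpha\le\lambda/L$. If $\tW\succ0$, the step-size $1/(2L)$ is admissible on every network. No bound depends on the dimension or on how the models are chosen.

Because the theorem allows any starting pair, it can be restarted. This gives a linear rate under quadratic growth, which covers the least-squares experiments of \cite{source}.

\begin{cor}
In the setting of Theorem~\ref{thm:main}, suppose that $F(x)-F^\star\ge\gamma\operatorname{dist}(x,\arg\min F)^2$ for some $\gamma>0$ and all $x$. Then
$\Gamma_k=\min_{\bx^\star}\|\bx^k-\bx^\star\|^2+\alpha^2\|\bq^k-\bq^\star\|^2_{K^\dagger}$
tends to zero at a linear rate.
\end{cor}
\begin{proof}
We have $\Gamma_k\le\cC_k/\sigma+n\cF_k/(\alpha\gamma)+2(\cR_k+\alpha L\cD_k)/\sigma$. Theorem~\ref{thm:main}(c), applied from iteration $t$, therefore gives $\Gamma_{t+k}\le c\,\Gamma_t/k$ for all $t\ge0$ and $k\ge1$, with $c$ independent of $t$ and $k$. So $\Gamma_t$ is at least halved every $\lceil2c\rceil$ iterations and grows by at most a factor $c$ in between.
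\end{proof}

\begin{remark}
Two steps of the proof are specific to changing models. For (a), we evaluate an affine minorant supplied by the model at $\bx^\star-\frac12(\bx^k-\bx^{k-1})$ rather than at $\bx^\star$. For (b) and (c), we evaluate it at three consecutive iterates and obtain an inequality that involves only differences. We sum this inequality in the frequency domain, in the manner of integral quadratic constraints \cite{lessard}. Paying for a positive remainder with a second Lyapunov function, as we do in (a), is also the approach of \cite{dai}. The passage from summability to little-$o$ rates adapts the argument for monotone sequences in \cite{davis}.
\end{remark}

\section{Tightness}\label{sec:tight}

The next theorem shows that neither the step-size range nor the exponents can be improved under Assumptions \ref{as:f}--\ref{as:model}. The optimality of the threshold for EXTRA, part (a), is known \cite{zli,yli}; we include the short proof for completeness.

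\begin{thm}\label{thm:tight}
Fix $\alpha,L>0$ and any $\tW$ satisfying Assumption~\ref{as:W}. Use the model \eqref{eq:window} with $m=0$ and the standard initialization.
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:step} fails, there is an instance satisfying Assumption~\ref{as:f} on which $\cC_k\not\to0$.
\item If \eqref{eq:step} holds, there is $c>0$ such that, for every large $k$, some quadratic instance with $d=2$ satisfying Assumption~\ref{as:f} has
\[
\min\{\cD_t,\cF_t\}\ge\frac{c\,\Gamma}k,\qquad\cR_t\ge\frac{c\,\Gamma}{k^2},\qquad\cC_t\ge\frac{c\,\Gamma}{k^3}>0\qquad\text{for all }t\le k.
\]
\item If $\sigma\le\frac12$ and all $f_i$ are zero, there is a starting point with $\Gamma=1+\sigma$ for which $\cR_k\ge\sigma(1-\sigma)^k$ for all $k$, and $\sum_kk^2\cC_k=(1+o(1))\sigma^{-2}$ as $\sigma\to0$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

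By (b), none of the weights $1$, $k$, $k^2$ on $\cD_k$, $\cR_k$, $\cC_k$ can be raised to a higher power of $k$ in a bound that is uniform over instances. By (c), both $\sum_kk\cR_k$ and $\sup_kk^2\cR_k$ can be of order $\Gamma/\sigma$, and $\sum_kk^2\cC_k$ can be of order $\Gamma/\sigma^2$. These orders match Theorem~\ref{thm:main} when $\delta$ is bounded away from zero.

The threshold \eqref{eq:step} is exact for the model class as a whole. A particular model may tolerate larger steps, and the experiments in \cite{source} show a range that widens with the window length $m$. In the worst case this widening is bounded.

\begin{thm}\label{thm:window}
Let $m\ge1$, let $\alpha\ge8/L$, and let $\tW$ satisfy Assumption~\ref{as:W}. There are an instance with $d=m+1$ satisfying Assumption~\ref{as:f} and a point $\bx^0$ for which bundle EXTRA, with the model \eqref{eq:window} and the standard initialization, has period $2(m+1)$ and $\cR_k\ge3n/2$ for all $k$.
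\end{thm}
\begin{proof}
See Appendix~\ref{app:window}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Arbitrary bundle models preserve the full stability range of EXTRA. Throughout that range the last iterate has squared KKT residual $o(1/k^2)$ and objective error $o(1/k)$, and these exponents are tight. We do not claim that the powers of $\delta$ are optimal, nor the factor $1/\sigma$ in the bound on $\cD_k+\cF_k$, and the rate $o(1/k^3)$ is proved only for the best consensus error. The exact threshold for a window with $m\ge1$ also remains open. It lies between $(1+3\lambda)/(2L)$ and $8/L$.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Normalization and basic relations}

Put $a=\alpha L$ and $M=\tW+\frac14K=\frac14(I+3\tW)$. Then
\[
M\succeq\big(\delta+\tfrac a2\big)I,\qquad a<2,\qquad\delta<1,\qquad 0\preceq K\prec\tfrac43I .
\]
Define
\[
\phi(y)=\alpha\big[f(\bx^\star+y)-f(\bx^\star)+\ip{\bq^\star}{y}\big],\qquad y\in\R^{n\times d}.
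\]
This function is convex and $a$-smooth, and $\phi\ge\phi(0)=0$. If all rows of $\bx^\star+y$ equal $x^T$, then $\phi(y)=\alpha(F(x)-F^\star)$. Every solution of \eqref{eq:prob} thus gives a minimizer of $\phi$, where $\nabla\phi=0$. This confirms that $\bq^\star$ does not depend on the solution. Set
\[
y_k=\bx^k-\bx^\star,\qquad s_k=\alpha(\bq^k-\bq^\star)\in\Range(K),\qquad\phi_k=\phi(y_k),\qquad p_k=\nabla\phi(y_k).
\]
Note that $\cC_k=\|y_k\|_K^2$.

Let $\tilde\phi^k$ be defined like $\phi$, with the term $f(\bx^\star+y)$ replaced by the sum of the models $\tilde f_i^k$ at $\bx^\star+y$. By \eqref{eq:q} and the optimality condition of \eqref{eq:x}, for each $k\ge1$ there is $g_k\in\partial\tilde\phi^{k-1}(y_k)$ with
\begin{equation}\label{eq:lin}
g_k+\tW\Delta y_k+s_k=0,\qquad \Delta s_k=Ky_k .
\end{equation}
For $k\ge1$ we use the abbreviations
\[
v_k=\Delta y_k,\qquad u_k=\Delta p_k,\qquad b_k=p_k-g_k,\qquad r_k=\|v_k\|^2+\cC_k,
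\]
and for $k\ge2$ we put $h_k=\Delta g_k=u_k-\Delta b_k$. Taking differences in \eqref{eq:lin} shows that, for $k\ge2$, the triple $(v_k,Ky_k,h_k)$ satisfies \eqref{eq:lin} in place of $(y_k,s_k,g_k)$.

For $s\in\Range(K)$ define
\begin{align*}
N(y,s)&=\tfrac12\|y\|^2_{I-K/2}+\tfrac12\|s\|^2_{K^\dagger},\\
E(y,s)&=N(y,s)+\tfrac12\ip sy=\tfrac12\|y\|_M^2+\tfrac12\|s+\tfrac12Ky\|_{K^\dagger}^2 .
\end{align*}
Both lie between $0$ and $\frac12\|y\|^2+\|s\|_{K^\dagger}^2$.

\begin{lem}\label{lem:lin}
Let $(y_k,s_k,g_k)$ be any sequences that satisfy \eqref{eq:lin} with $s_k\in\Range(K)$. Write $N_k=N(y_k,s_k)$ and $y_{k-1/2}=\frac12(y_k+y_{k-1})$. Then
\begin{align}
-\ip{g_k}{y_k}&=\Delta N_k+\tfrac12\|\Delta y_k\|^2_{\tW}+\tfrac14\big(\|y_k\|_K^2+\|y_{k-1}\|_K^2\big)\label{eq:id0}\\
&=\Delta N_k+\tfrac12\|\Delta y_k\|_M^2+\tfrac12\|y_{k-1/2}\|_K^2,\label{eq:id1}\\
-\ip{g_k}{\Delta y_k}&=\Delta\ip{s_k}{y_k}+\|\Delta y_k\|_M^2-\|y_{k-1/2}\|_K^2.\label{eq:id2}
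\end{align}
\end{lem}
\begin{proof}
We have $2\ip{\tW\Delta y_k}{y_k}=\Delta\|y_k\|_{\tW}^2+\|\Delta y_k\|_{\tW}^2$. Expanding $\|s_k-Ky_k\|_{K^\dagger}^2$ gives $2\ip{s_k}{y_k}=\Delta\|s_k\|_{K^\dagger}^2+\|y_k\|_K^2$. Since $I-K/2=\tW+K/2$, these add up to \eqref{eq:id0}. The parallelogram law gives \eqref{eq:id1}. For \eqref{eq:id2}, use $\ip{s_k}{\Delta y_k}=\Delta\ip{s_k}{y_k}-\ip{Ky_k}{y_{k-1}}$ and $\ip{Ky_k}{y_{k-1}}=\|y_{k-1/2}\|_K^2-\frac14\|\Delta y_k\|_K^2$.
\end{proof}

The models enter the proof only through the affine functions
\[
A_k(y)=\phi_{k-1}+\ip{p_{k-1}}{v_k}+\ip{g_k}{y-y_k}.
\]
By Assumption~\ref{as:model},
$A_k(y)\le\tilde\phi^{k-1}(y_k)+\ip{g_k}{y-y_k}\le\tilde\phi^{k-1}(y)\le\phi(y)$ for all $y$.

\begin{lem}\label{lem:model}
For all $k\ge1$,
\begin{gather}
\ip{p_{k-1}}{v_k}\le\ip{g_k}{v_k},\label{eq:m1}\\
\|u_k\|^2+\|b_k\|^2\le2a\ip{u_k}{v_k},\qquad\|b_k\|\le a\|v_k\|,\label{eq:m2}
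\end{gather}
and $J_k\ge0$, where
\[
J_k=\ip{2u_k-b_k}{v_k}+\ip{u_{k+1}+b_k}{v_{k+1}}
-\frac{\|u_k-b_k\|^2+\|u_{k+1}+b_k\|^2+\|u_k\|^2+\|u_{k+1}\|^2}{2a}.
\]
\end{lem}
\begin{proof}
A nonnegative $a$-smooth function $\psi$ satisfies $\psi\ge\|\nabla\psi\|^2/(2a)$, as one gradient step of length $1/a$ shows. Apply this to $\phi-A_k$ at $y_{k-1}$, $y_k$ and $y_{k+1}$. Then apply it, at $y_{k-1}$, to $\phi$ minus its tangent plane at $y_k$. The four results are
\begin{align}
\ip{u_k-b_k}{v_k}&\ge\|u_k-b_k\|^2/(2a),\label{eq:a1}\\
\phi_k-\phi_{k-1}-\ip{p_{k-1}}{v_k}&\ge\|b_k\|^2/(2a),\label{eq:a2}\\
\phi_{k+1}-\phi_{k-1}-\ip{p_{k-1}}{v_k}-\ip{g_k}{v_{k+1}}&\ge\|u_{k+1}+b_k\|^2/(2a),\label{eq:a3}\\
\phi_{k-1}-\phi_k+\ip{p_k}{v_k}&\ge\|u_k\|^2/(2a).\label{eq:a4}
\end{align}
Since $u_k-b_k=g_k-p_{k-1}$, \eqref{eq:a1} implies \eqref{eq:m1}. The sum of \eqref{eq:a2} and \eqref{eq:a4} is the first part of \eqref{eq:m2}. It can be rewritten as $\|b_k\|^2+\|u_k-av_k\|^2\le a^2\|v_k\|^2$, which gives the second part. Finally, add \eqref{eq:a1}, \eqref{eq:a3}, and \eqref{eq:a4} at both $k$ and $k+1$. The function values cancel, and $J_k\ge0$ remains.
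\end{proof}

We have $\|p_k\|^2\le2a\phi_k$, and \eqref{eq:lin} gives $p_k+s_k=b_k-\tW v_k$. Hence, for $k\ge1$,
\begin{equation}\label{eq:compare}
\cD_k=\|p_k\|^2/a\le2\phi_k,\qquad\cR_k=\cC_k+\|p_k+s_k\|^2\le9r_k,\qquad\|s_k\|\le2\sqrt{\phi_k}+3\|v_k\| .
\end{equation}

\subsection{Proof of part (a)}

Let $E_k=E(y_k,s_k)$ and $\Phi_k=E_k+\frac12\phi_k$. Since $\phi_0\le\|y_0\|^2$, we have $\Phi_0\le\Gamma$. By \eqref{eq:id1} and \eqref{eq:id2}, $-\ip{g_k}{y_k+\frac12v_k}=\Delta E_k+\|v_k\|_M^2$. Therefore
\[
\phi_{k-1}+\ip{p_{k-1}}{v_k}+\Delta E_k+\|v_k\|_M^2=A_k(-\tfrac12v_k)\le\phi(-\tfrac12v_k)\le\tfrac a8\|v_k\|^2 .
\]
Smoothness at $y_{k-1}$ also gives
\begin{align*}
0\le\phi(y_{k-1/2})&\le\phi_{k-1}+\tfrac12\ip{p_{k-1}}{v_k}+\tfrac a8\|v_k\|^2,\\
\tfrac12\Delta\phi_k&\le\tfrac12\ip{p_{k-1}}{v_k}+\tfrac a4\|v_k\|^2 .
\end{align*}
The sum of these three inequalities is $\Delta\Phi_k+\|v_k\|_M^2\le\frac a2\|v_k\|^2$. Thus
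\begin{equation}\label{eq:descent}
\Phi_k+\delta\|v_k\|^2\le\Phi_{k-1},\qquad\sum_{k\ge1}\|v_k\|^2\le\Gamma/\delta .
\end{equation}

Next, $0\ge A_k(0)\ge\phi_k-\frac a2\|v_k\|^2-\ip{g_k}{y_k}$. By \eqref{eq:id0},
\[
2\phi_k+2\Delta N_k+\tfrac12(\cC_k+\cC_{k-1})\le(a-\lambda)\|v_k\|^2 .
\]
Sum over $k$, and use \eqref{eq:descent}, $N_k\ge0$ and $2N_0-\frac12\cC_0=\tilde\Gamma$. This yields
\[
\sum_{k\ge1}(2\phi_k+\cC_k)\le\tilde\Gamma+(a-\lambda)_+\Gamma/\delta .
\]
By \eqref{eq:compare}, the bound in (a) follows. We also obtain
\begin{equation}\label{eq:base}
\sum_{k\ge1}(\phi_k+r_k)\le C\Gamma/\delta .
\end{equation}

In particular $s_k\to0$, by \eqref{eq:compare}. Since $\Phi_k\ge\frac\delta2\|y_k\|^2$, the sequence $y_k$ is bounded. Any cluster point $\hat y$ satisfies $K\hat y=0$ and $\phi(\hat y)=0$, so $\bx^\star+\hat y$ solves \eqref{eq:prob}. If $\Phi_k$ is formed with this solution, it is nonincreasing and tends to zero along a subsequence. Hence $\bx^k\to\bx^\star+\hat y$, and (a) is proved.

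\subsection{Second differences}

Let $\rho=(3-\sqrt5)/2\in(0,1)$, so that $1+\rho^2=3\rho$. For $t\ge2$ define the local residual size
\[
S_t=\sum_{j\ge0}\rho^j\,r_{t-1+j}.
\]
The next lemma bounds all later second differences by $S_t$. It takes the place of the residual monotonicity that is available for a fixed nonexpansive map.

\begin{lem}\label{lem:second}
For every $t\ge2$, we have $\sum_{k>t}\|\Delta v_k\|^2\le CS_t/\delta$.
\end{lem}
\begin{proof}
\emph{Step 1: filtering and truncation.} For $k\ge t$ put
\[
(Y_k,V_k,H_k)=\sum_{j\ge0}\rho^j\,(y_{k+j},v_{k+j},h_{k+j}).
\]
Smoothness and \eqref{eq:m2} give $\|h_k\|\le a(2\|v_k\|+\|v_{k-1}\|)$. By \eqref{eq:descent}, the sequences $V_k$, $H_k$ and $b_k$ are square-summable. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:boundary}
\|V_k\|^2+\|Y_k\|_K^2+\|H_k/a\|^2+\|b_k/a\|^2\le CS_t\qquad(t\le k\le t+2).
\end{equation}
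Substitute $v_k=V_k-\rho V_{k+1}$ and $u_k=H_k-\rho H_{k+1}+\Delta b_k$ in $J_k$. For $k>t$, this expresses $J_k/a$ as one fixed quadratic form, with numerical coefficients, in the variables $(V_j,H_j/a,b_j/a)$, $k-1\le j\le k+2$.

Let $(V_k^\circ,H_k^\circ,b_k^\circ)$ equal $(V_k,H_k/a,b_k/a)$ for $k\ge t$ and zero for all integers $k<t$. Let $J_k^\circ$ be the same form evaluated on these sequences. Then $J_k^\circ=J_k/a\ge0$ for $k>t$, and $J_k^\circ=0$ for $k<t-2$. The remaining three terms are bounded by \eqref{eq:boundary}, so
\begin{equation}\label{eq:Jsum}
\sum_{k\in\mathbb Z}J_k^\circ\ge-CS_t .
\end{equation}

\emph{Step 2: eliminating $b$.} For $z=e^{\mathrm i\omega}$, let $\hat V=\sum_kV_k^\circ z^{-k}$, and define $\hat H$ and $\hat b$ likewise. Put
\[
w=1-z^{-1},\quad\tau=|w|^2\in[0,4],\quad\hat v=(1-\rho z)\hat V,\quad\hat h=(1-\rho z)\hat H,\quad\hat u=\hat h+w\hat b .
\]
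For complex arguments, $\ip\cdot\cdot$ denotes the real part of the Hermitian product. By Parseval's identity, the sum in \eqref{eq:Jsum} is the mean over $\omega\in[0,2\pi]$ of
\begin{align*}
\hat J&=\ip{3\hat u-w\hat b}{\hat v}-2\|\hat u\|^2-\|\hat b\|^2+\ip{\hat u}{w\hat b}\\
&=3\ip{\hat h}{\hat v}-2\|\hat h\|^2+\ip{w\hat b}{2\hat v-3\hat h}-(1+\tau)\|\hat b\|^2 .
\end{align*}
The last two terms add up to at most $\frac{\tau}{4(1+\tau)}\|2\hat v-3\hat h\|^2$. Hence
\begin{align*}
(1+\tau)\hat J&\le3\ip{\hat h}{\hat v}+\|w\hat v\|^2-(2-\tfrac\tau4)\|\hat h\|^2\\
&\le\ip{\hat h}{(3+w)\hat v}+\tfrac54\|w\hat v\|^2 ,
\end{align*}
where the second line uses $\tau\le4$ and $\|\hat h+\frac12w\hat v\|^2\ge0$. The choice of $\rho$ gives $|1-\rho z|^2=\rho(1+\tau)$. Therefore
\[
\hat J\le\rho\Big(\ip{\hat H}{(3+w)\hat V}+\tfrac54\|w\hat V\|^2\Big).
\]
Apply Parseval's identity to the right side and use \eqref{eq:Jsum}. Bound the term $k=t$ by \eqref{eq:boundary}, and multiply by $a<2$. We obtain
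\begin{equation}\label{eq:upper}
-\sum_{k>t}\ip{H_k}{3V_k+\Delta V_k}\le\frac{5a}4\sum_{k>t}\|\Delta V_k\|^2+CS_t .
\end{equation}

\emph{Step 3: the linear dynamics.} The triple $(V_k,KY_k,H_k)$ is a combination of forward shifts of $(v_k,Ky_k,h_k)$, so it satisfies \eqref{eq:lin} for $k>t$. Three times \eqref{eq:id1} plus \eqref{eq:id2} gives
\[
-\ip{H_k}{3V_k+\Delta V_k}\ge\Delta P_k+\tfrac52\|\Delta V_k\|_M^2,\qquad P_k=(N+2E)(V_k,KY_k)\ge0 .
\]
By \eqref{eq:boundary}, $P_t\le CS_t$. Sum over $k>t$, compare with \eqref{eq:upper}, and use $M\succeq(\delta+\frac a2)I$. The result is $\frac52\delta\sum_{k>t}\|\Delta V_k\|^2\le CS_t$. The lemma follows because $\Delta v_k=\Delta V_k-\rho\,\Delta V_{k+1}$.
\end{proof}

\subsection{Tail estimates}

\begin{lem}\label{lem:tail}
For every $t\ge2$, with $B_t=\phi_t+S_t/(\delta\sigma)$,
\begin{align}
\sup_{k\ge t}r_k+\sigma\sum_{k\ge t}\cC_k&\le CS_t/\delta,\label{eq:tail1}\\
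\sup_{k\ge t}\phi_k+\delta\sum_{k\ge t}r_k&\le CB_t.\label{eq:tail2}
\end{align}
\end{lem}
\begin{proof}
Note that $r_t\le S_t/\rho$. Let $N_k'=N(v_k,Ky_k)$, which lies between $r_k/6$ and $r_k/2$. Identity \eqref{eq:id1} for the triple $(v_k,Ky_k,h_k)$, followed by \eqref{eq:m2} and Young's inequality, gives
\begin{align*}
\Delta N_k'\le-\ip{h_k}{v_k}&=\Delta\ip{b_k}{v_k}-\ip{u_k}{v_k}-\ip{b_{k-1}}{\Delta v_k}\\
&\le\Delta\ip{b_k}{v_k}-\frac{\|u_k\|^2+\|b_k\|^2}{2a}+\frac{\|b_{k-1}\|^2}{4a}+a\|\Delta v_k\|^2 .
\end{align*}
Sum over $t<k\le T$. By Lemma~\ref{lem:second} and $\|b_t\|\le a\|v_t\|$,
\begin{equation}\label{eq:T}
\frac{r_T}6-\ip{b_T}{v_T}+\frac1{4a}\sum_{k=t+1}^T\big(\|u_k\|^2+\|b_k\|^2\big)\le\frac{CS_t}\delta .
\end{equation}
Letting $T\to\infty$ shows that $\sum_{k>t}(\|u_k\|^2+\|b_k\|^2)\le CS_t/\delta$. Now return to \eqref{eq:T} with finite $T$ and use $\ip{b_T}{v_T}\le3\|b_T\|^2+r_T/12$. This gives $r_T\le CS_t/\delta$. Finally,
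\[
\sigma\cC_k\le\|Ky_k\|^2=\|u_k-\Delta b_k+\tW\Delta v_k\|^2 ,
\]
and the sum of the right side over $k>t$ is at most $CS_t/\delta$ by the bounds just obtained. This proves \eqref{eq:tail1}.

For \eqref{eq:tail2}, let $\Lambda_k=\phi_k+\ip{s_k}{y_k}$. Smoothness and \eqref{eq:m1} give $\Delta\phi_k\le\ip{g_k}{v_k}+\frac a2\|v_k\|^2$. By \eqref{eq:id2},
\begin{equation}\label{eq:Lag}
\Delta\Lambda_k+\delta\|v_k\|^2\le\|y_{k-1/2}\|_K^2\le\tfrac12(\cC_k+\cC_{k-1}).
\end{equation}
Since $s_k\in\Range(K)$, the last bound in \eqref{eq:compare} and $\sigma<\frac43$ give
\[
|\ip{s_k}{y_k}|\le\|s_k\|\sqrt{\cC_k/\sigma}\le\tfrac12\phi_k+Cr_k/\sigma .
\]
Summing \eqref{eq:Lag} over $t<k\le T$ therefore yields
\[
\tfrac12\phi_T+\delta\sum_{k=t+1}^T\|v_k\|^2\le\tfrac32\phi_t+\frac{C(r_t+r_T)}\sigma+\sum_{k\ge t}\cC_k .
\]
Together with \eqref{eq:tail1}, this proves \eqref{eq:tail2}.
\end{proof}

\subsection{Proof of parts (b) and (c)}

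By \eqref{eq:base},
\begin{equation}\label{eq:sum1}
\sum_{t\ge2}S_t\le\frac{C\Gamma}\delta,\qquad\sum_{t\ge2}B_t\le\frac{C\Gamma}{\delta^2\sigma}.
\end{equation}
Summing \eqref{eq:tail2} over $t\ge2$ gives $\delta\sum_k(k-1)r_k\le C\Gamma/(\delta^2\sigma)$. With \eqref{eq:base} and the definition of $S_t$, we obtain
\begin{equation}\label{eq:sum2}
\sum_{k\ge1}k\,r_k\le\frac{C\Gamma}{\delta^3\sigma},\qquad\sum_{t\ge2}t\,S_t\le\frac{C\Gamma}{\delta^3\sigma}.
\end{equation}
As $\cR_k\le9r_k$, the first bound in (b) follows. For the second, multiply \eqref{eq:tail1} by $t$, sum over $t\ge2$, and use $\sum_{t=2}^kt\ge k^2/2$ for $k\ge2$. The term $\cC_1$ is covered by \eqref{eq:base}.

For (c), let $k\ge2$ and sum the supremum bounds of Lemma~\ref{lem:tail} over the integers $t\in(k/2,k]$. This gives
\[
k\,r_k\le\frac C\delta\sum_{t>k/2}S_t,\qquad k^2r_k\le\frac C\delta\sum_{t>k/2}t\,S_t,\qquad k\,\phi_k\le C\sum_{t>k/2}B_t .
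\]
The right sides are tails of the convergent series in \eqref{eq:sum1} and \eqref{eq:sum2}. By \eqref{eq:compare}, we obtain both the explicit and the little-$o$ bounds for $\cR_k$ and $\cD_k$. The case $k=1$ follows from \eqref{eq:base}.

Let $\Pi=\frac1n\one\one^T$. Smoothness, Young's inequality and $\|p_k\|^2\le2a\phi_k$ give
\[
\cF_k=\phi(\Pi y_k)\le2\phi_k+a\|y_k-\Pi y_k\|^2\le2\phi_k+2r_k/\sigma .
\]
So the claims on $\cF_k$ follow from the bounds on $k\phi_k$ and $kr_k$. Lastly, $\frac{k^3}8\min_{t\le k}\cC_t\le\sum_{t>k/2}t^2\cC_t\to0$ by (b). \qed

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}

Put $a=\alpha L$. For $m=0$, the primal update is $\bx^{k+1}=\tW\bx^k-\alpha\bq^k-\alpha\nabla f(\bx^k)$.

\emph{Part (a).} Take $d=1$, $f_i(x)=Lx^2/2$, and a unit vector $\bx^0$ with $\tW\bx^0=\lambda\bx^0$. Then $\bx^k=c_k\bx^0$, where
\[
c_0=1,\qquad c_1=2\lambda-1-a,\qquad c_{k+2}=(2\lambda-a)c_{k+1}-(\lambda-a)c_k .
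\]
The characteristic polynomial takes the value $1+3\lambda-2a\le0$ at $-1$. So its roots $z_1,z_2$ are real, and we may assume $z_1\le-1$. Since $c_1=z_1+z_2-1$, we have $c_{k+1}-z_2c_k=z_1^k(z_1-1)\not\to0$. Hence $\cC_k=(1-\lambda)c_k^2\not\to0$.

\emph{Part (b).} Let $e$ be a unit vector with $Ke=\sigma e$. Put $\epsilon=1/k$, $\zeta=1-\epsilon$, $\beta=a/2$, and
\[
\nu=\sqrt{\beta\epsilon},\qquad\chi=\frac{\epsilon\nu}{\sigma\zeta^2+(1-\sigma)\epsilon^2},\qquad\theta=\frac\nu\beta-\chi,\qquad\gamma_i=\epsilon-\theta\nu e_i^2 .
\]
For large $k$ we have $0<\theta\nu\le\epsilon$, so $0\le\gamma_i\le\epsilon$. Also $\theta\to0$. Hence, for large $k$, the functions
\[
\psi_i(\xi,\eta)=\tfrac\beta2(\xi+\theta e_i\eta)^2+\tfrac{\gamma_i}2\eta^2
\]
are convex and $a$-smooth on $\R^2$. Set
\[
\bx^0=[\chi e,\ \one],\qquad\bq^\star=\frac{K\bx^0}{\alpha\epsilon},\qquad f_i(x)=\frac{\psi_i(x)}\alpha-\ip{q_i^\star}x .
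\]
The rows of $\bq^\star$ sum to zero, so $\bx^\star=0$ is optimal with multiplier $\bq^\star$. We claim that
\[
\bx^t=\zeta^t\bx^0,\qquad\alpha(\bq^t-\bq^\star)=-\frac\zeta\epsilon K\bx^t .
\]
These formulas satisfy the standard initialization and \eqref{eq:q}. They give $\alpha(\nabla f(\bx^t)+\bq^\star)=\zeta^t[\nu e,\ \epsilon\one]$. The primal update then reduces to $\zeta=1-\epsilon$ in the second column, and to $\epsilon\nu=(\sigma\zeta^2+(1-\sigma)\epsilon^2)\chi$ in the first. Both hold, which proves the claim. Consequently,
\[
\cD_t\ge\frac{\zeta^{2t}\epsilon}2,\qquad\cF_t\ge\frac{\zeta^{2t}(n-1)\epsilon}2,\qquad\cR_t\ge\zeta^{2t}n\epsilon^2,\qquad\cC_t=\zeta^{2t}\sigma\chi^2 .
\]
As $k\to\infty$, we have $\chi^2\sim\beta\epsilon^3/\sigma^2$ and $\Gamma=n+\chi^2+\zeta^2\sigma\chi^2/\epsilon^2\to n$. Since $\zeta^{2t}\ge1/16$ for $t\le k$ and $k\ge2$, part (b) follows.

\emph{Part (c).} Take $d=1$, $\bx^0=e$ and $\bx^\star=0$, so that $\Gamma=1+\sigma$. Write $\mu=1-\sigma=\cos^2\omega$ with $0<\omega\le\pi/4$. Induction gives
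\[
\bx^k=\mu^{(k-1)/2}\cos((k+1)\omega)\,e,\qquad\alpha\bq^k=\sqrt\sigma\,\mu^{k/2}\sin((k+1)\omega)\,e .
\]
Thus $\cR_k\ge\sigma\mu^k$, and
\[
\sum_{k\ge1}k^2\cC_k=\frac\sigma2\sum_{k\ge1}k^2\mu^{k-1}\big(1+\cos(2(k+1)\omega)\big)=\frac{1+\mu}{2\sigma^2}+O(\sigma^{-1/2}).
\]
The last step uses $\sum_kk^2z^{k-1}=(1+z)/(1-z)^3$ and $|1-\mu e^{2\mathrm i\omega}|^2\ge4\mu\sigma$. \qed

\section{Proof of Theorem \ref{thm:window}}\label{app:window}

We prescribe a cycle and then interpolate a function through it, a strategy developed for other methods in \cite{goujaud}. The interpolation theorem of \cite{taylor} states that finitely many triples $(z_k,p_k,\psi_k)$ are the points, gradients and values of a convex $8$-smooth function if and only if
\begin{equation}\label{eq:interp}
\psi_j-\ell_k(z_j)\ge\tfrac1{16}\|p_j-p_k\|^2\quad\text{for all }j,k,\qquad\text{where }\ell_k(z)=\psi_k+\ip{p_k}{z-z_k}.
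\end{equation}

\emph{The cycle.} Let $d=m+1$. Choose orthogonal vectors $g_1,\dots,g_d\in\R^d$ with $\|g_1\|^2=\frac32$ and the others of unit length. Extend them to all integer indices by $g_{k+d}=-g_k$. Put $z_k=\frac12(g_{k+1}+\dots+g_{k+d})$, so that $z_k=z_{k-1}-g_k$ and $z_{k+d}=-z_k$. Call $k$ a \emph{reset} if $d$ divides $k$, and define
\[
(p_k,\psi_k)=\begin{cases}(g_{k+1},\ \frac32)&\text{if $k$ is a reset},\\ (2g_{k+1}-g_k,\ 2)&\text{otherwise.}\end{cases}
\]
These data have period $2d$. From $z_{k+l}-z_k=-(g_{k+1}+\dots+g_{k+l})$ and orthogonality, the values $\ell_k(z_{k+l})$ are
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
 &1\le l<d& l=d& d<l<2d\\\hline
k\text{ a reset}&0&0&3/2\\
k\text{ not a reset}&0&-\|g_k\|^2&2-\|g_k\|^2
\end{array}
\end{equation}

\emph{The function.} We check \eqref{eq:interp} for distinct $j,k$ modulo $2d$. Note that $\|p_k\|^2=\frac32$ at resets and $\|p_k\|^2\le\frac{11}2$ elsewhere.
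\begin{itemize}
\item If $j\equiv k+d$, the left side is at least $\frac32$, and $\|p_j-p_k\|^2\le22$. This covers the case of two resets.
\item If $j\not\equiv k+d$ and neither index is a reset, the left side is at least $1$. Here $|\ip{p_j}{p_k}|\le2$, so $\|p_j-p_k\|^2\le15$.
\item If exactly one index is a reset, we may assume by symmetry that it is $0$. If the other index is not $1$, then $\ip{p_j}{p_k}\ge0$. So $\|p_j-p_k\|^2\le7$, while the left side is at least $\frac12$. For the pair $\{0,1\}$, we have $\|p_0-p_1\|^2=10$, $\psi_1-\ell_0(z_1)=2$ and $\psi_0-\ell_1(z_0)=1$.
\end{itemize}
Thus a convex $8$-smooth interpolant $\psi$ exists. Since $(z_{k+d},p_{k+d},\psi_{k+d})=(-z_k,-p_k,\psi_k)$, the function $\frac12(\psi(z)+\psi(-z))$ is an interpolant as well. We may therefore take $\psi$ even, and then $0$ minimizes it. The functions $f_i=\psi/\alpha$ satisfy Assumption~\ref{as:f} because $8/\alpha\le L$.

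\emph{The iterates.} Start every agent at $z_0$. Suppose that all agents have visited $z_0,\dots,z_{k-1}$. Then $\bq^{k-1}=0$, and each agent next minimizes the strongly convex function
\[
\max_{(k-d)_+\le t\le k-1}\ell_t(z)+\tfrac12\|z-z_{k-1}\|^2 .
\]
By \eqref{eq:table}, every cut in this window is nonpositive at $z_k$. Let $t_0$ be the last reset not exceeding $k-1$. It belongs to the window, and the cuts $\ell_{t_0},\dots,\ell_{k-1}$ vanish at $z_k$, so they are active there. We have $g_{t_0+1}=p_{t_0}$ and $g_{t+1}=\frac12(p_t+g_t)$ for $t_0<t<k$. Hence $z_{k-1}-z_k=g_k$ is a convex combination of active slopes, and $z_k$ is the minimizer.

By induction, $x_i^k=z_k$ and $\bq^k=0$ for all $i$ and $k$. Therefore $\cR_k=n\|p_k\|^2\ge3n/2$. \qed

\end{document}
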